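# Existence of η-Gradient Flows and Convergence of the η-Proximal Algorithm for Linear Kernels in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $H$ be an infinite-dimensional real Hilbert space and let $\eta(u,v)=A^*(u-v)$, where $A$ is a bounded, linear, strongly monotone operator with skew part $S$. The $\eta$-subdifferential of every proper lower semicontinuous convex function $\phi$ is then maximal $\eta$-monotone. We determine the kernels of this form for which the basic theorems on ordinary subdifferentials remain true. The $\eta$-gradient flow $Au'+\partial\phi(u)\ni0$ has a solution for every $\phi$ and every initial point in $\operatorname{dom}\phi$ if and only if $S$ is compact. Its solutions are always unique if and only if $S=0$. The $\eta$-proximal point algorithm with nonsummable steps converges weakly for every $\phi$ having a minimizer if and only if $S=0$. Existence and uniqueness already fail for functions whose gradient is Hölder continuous on bounded sets, with any prescribed exponent below one. Convergence fails for functions with Lipschitz gradient, and the iterates tend to infinity in norm.

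**Keywords:** Maximal $\eta$-monotone operator; $\eta$-subdifferential; $\eta$-proximal mapping; Doubly nonlinear evolution inclusion; Existence of solution; Convergence criteria

## 1. Introduction

The $\eta$-subdifferentials of [8,16] and the maximal $\eta$-monotone operators of [13] arise when the difference $u-v$ is replaced by a kernel $\eta(u,v)$. Their resolvents are Lipschitz continuous but need not be nonexpansive. Algorithms built on them, such as that of Zahoor [19] for a system of three variational inclusions, are therefore usually analysed under assumptions that make the whole iteration a contraction.

Ordinary subdifferentials need no such assumptions. The gradient flow of a convex function exists and is unique [3,15]. When there is a minimizer, the flow and the proximal point algorithm converge weakly [4,5]. It is natural to ask how much of this theory belongs to the $\eta$-proximal mapping of a convex function, as defined in [19, Definition 2.3].

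We answer this for all linear kernels $\eta(u,v)=A^*(u-v)$, with $A$ bounded and strongly monotone, on an infinite-dimensional Hilbert space. Nonlinear kernels are not classified here. The answer depends only on $S=(A-A^*)/2$.

- The flow exists for all proper lower semicontinuous convex functions exactly when $S$ is compact (Theorem 4.4).
- Its solutions are unique for all such functions exactly when $S=0$ (Theorem 4.6).
- The algorithm with nonsummable steps converges weakly for all such functions with a minimizer exactly when $S=0$ (Theorem 5.2).

The flow is a special case of the doubly nonlinear inclusions of Colli and Visintin [7], whose existence theorem uses a compactness assumption on the energy. Theorem 4.4 shows that this assumption cannot simply be dropped, even for a linear operator arbitrarily close to the identity and a continuously differentiable convex energy. Continuous vector fields without local solutions were constructed by Yorke [18] and Godunov [11]. From that line of work we borrow the idea of activating coordinates at times that accumulate at zero. The difficulty here is to produce this behaviour from a convex function and a prescribed constant operator. Nonuniqueness caused by oblique directions is known for reflection problems [1].

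Proximal methods with relative errors or nonsymmetric kernels are normally given an additional projection step [6,17]. Gárciga Otero, Iusem and Svaiter [10] showed that such a step is needed in convex minimization when arbitrary relative errors are allowed. In Theorem 5.2 the deviation from the classical algorithm comes from one operator fixed in advance, which may have rank two and arbitrarily small norm. Fitting a convex function to a prescribed path is a familiar technique [2,9,12,14]. The unbounded path in Lemma 5.1 is the new ingredient.

## 2. Preliminaries and Basic Results

Throughout, $H$ is an infinite-dimensional real Hilbert space, and $\Gamma_0(H)$ is the class of proper lower semicontinuous convex functions on $H$. For $0<\alpha<1$, a function is of class $C^{1,\alpha}$ if it is Fréchet differentiable and its gradient is $\alpha$-Hölder on bounded sets. Complex spaces are regarded as real spaces with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

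We fix a bounded linear operator $A$ with $\langle Au,u\rangle\ge\delta\|u\|^2$, $\delta>0$, and put
$$\eta(u,v)=A^*(u-v),\qquad \tau=\|A\|,\qquad S=\tfrac12(A-A^*).$$
This kernel is $\delta$-strongly monotone and $\tau$-Lipschitz continuous.

**Definition 2.1 ([13]).** A mapping $M:H\to2^H$ is **maximal $\eta$-monotone** if $\langle x-y,\eta(u,v)\rangle\ge0$ for all $x\in M(u)$, $y\in M(v)$, and $I+\rho M$ is onto for every $\rho>0$.

**Definition 2.2 ([8,16]).** The **$\eta$-subdifferential** and the **$\eta$-proximal mapping** of $\phi\in\Gamma_0(H)$ are
$$\partial_\eta\phi(u)=\{x:\phi(v)-\phi(u)\ge\langle x,\eta(v,u)\rangle\ \ \forall v\in H\},\qquad J^\phi_\rho=(I+\rho\,\partial_\eta\phi)^{-1}.$$

For our kernel, $\partial_\eta\phi=A^{-1}\partial\phi$. The operator $A+\rho\,\partial\phi$ is maximal monotone and strongly monotone, hence bijective [3]. Thus $\partial_\eta\phi$ is maximal $\eta$-monotone, and $J_\rho^\phi=(A+\rho\,\partial\phi)^{-1}A$ is defined everywhere and is $\tau/\delta$-Lipschitz.

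The **$\eta$-gradient flow** is the problem $u'+\partial_\eta\phi(u)\ni0$, that is,
$$Au'(t)+\partial\phi(u(t))\ni0,\qquad u(0)=u_0. \tag{2.1}$$
A solution on $[0,T]$ is an absolutely continuous function satisfying (2.1) almost everywhere. If $\phi$ is of class $C^1$, so is every solution.

**Lemma 2.3 ([3,4,5]).** Let $\phi\in\Gamma_0(H)$.

(a) Suppose $v_i\to v$ strongly and $x_i\to x$ weakly in $L^2(0,T;H)$, with $x_i\in\partial\phi(v_i)$ almost everywhere. Then $x\in\partial\phi(v)$ almost everywhere.

(b) Suppose $A=I$ and $\phi$ has a minimizer. Then every solution of (2.1) on $[0,\infty)$ converges weakly to a minimizer. So does every sequence $u_{n+1}=J^\phi_{\rho_n}u_n$ with $\rho_n>0$ and $\sum\rho_n=\infty$.

**Remark 2.4.** Let $P=(A+A^*)/2$. Passing to the equivalent inner product $\langle Pu,v\rangle$ replaces $A$ by $I+P^{-1}S$ and $\partial\phi$ by $P^{-1}\partial\phi$. This changes neither (2.1) nor $J^\phi_\rho$. It preserves the regularity of $\phi$ and the conditions "$S=0$" and "$S$ is compact". In the proofs we therefore assume $A=I+S$.

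**Definition 2.5.** Let $A_0$ be a bounded strongly monotone linear operator on a Hilbert space $E$. The pair $(E,A_0)$ is a **model** of $A$ if $j^*Aj=A_0$ for some bounded linear $j:E\to H$.

**Lemma 2.6.** In each of the following cases there is $\sigma_0>0$ such that the stated pairs are models of $A$ for every $\mu\in\mathbb C$ with $\operatorname{Re}\mu>0$ and $|\operatorname{Im}\mu|\le\sigma_0\operatorname{Re}\mu$.

(a) $S\ne0$: the pairs $(\mathbb C\oplus\ell^2,\ \mu\oplus I)$ and $(\mathbb R\oplus\mathbb C,\ 1\oplus\mu)$.

(b) $S$ is not compact: the pair $(\mathbb R\oplus\ell^2(\mathbb C),\ 1\oplus\mu)$.

**Proof.** Put $\sigma=\operatorname{Im}\mu/\operatorname{Re}\mu$. If $e,f$ are orthonormal and $\langle Se,f\rangle=\sigma$, then $j(x+iy)=\sqrt{\operatorname{Re}\mu}\,(xe+yf)$ satisfies $j^*Aj=\mu$. A single unit vector gives the model $(\mathbb R,1)$. Such blocks combine into a direct sum if each is chosen orthogonal to all earlier vectors and to their images under $S$. At every stage this restricts the choice to a closed subspace $F$ of finite codimension.

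If $S\ne0$, there are orthonormal $e,f$ with $\langle Se,f\rangle=\sigma_0>0$. If $S$ is not compact, choose $\sigma_0>0$ smaller than the distance from $S$ to the compact operators. The compression of $S$ to any such $F$ differs from $S$ by an operator of finite rank. Hence $F$ contains orthonormal $e,f$ with $\langle Se,f\rangle\ge\sigma_0$.

In either case, replace $f$ by $f\cos t+f'\sin t$, where $f'\in F$ is a unit vector orthogonal to $e,f,Se$. This produces any prescribed value of $\langle Se,f\rangle$ in $[-\sigma_0,\sigma_0]$. The models are now obtained by induction. ∎

## 3. Iterative Algorithms

**Iterative Algorithm 3.1.** Given $u_0\in H$ and steps $\rho_n>0$, compute $u_{n+1}=J^\phi_{\rho_n}u_n$, that is,
$$A(u_n-u_{n+1})\in\rho_n\,\partial\phi(u_{n+1}),\qquad n=0,1,2,\dots. \tag{3.1}$$

Steps of period three give the following scheme. It is Iterative Algorithm 3.2 of [19] with $g=I$, $N_1=N_2=N_3=0$ and $M=\partial_\eta\phi$.

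**Iterative Algorithm 3.2.** Given $u_0\in H$ and $\rho_1,\rho_2,\rho_3>0$, compute
$$w_n=J^\phi_{\rho_3}u_n,\qquad v_n=J^\phi_{\rho_2}w_n,\qquad u_{n+1}=J^\phi_{\rho_1}v_n.$$

The next lemma allows all counterexamples to be built in a model.

**Lemma 3.3.** Let $(E,A_0)$ be a model of $A$, and put $\Pi=A_0^{-1}j^*A$. Let $\psi:E\to\mathbb R$ be convex and of class $C^1$, and let $\phi=\psi\circ\Pi$. Then $\Pi$ maps solutions of (2.1) or (3.1) for $(A,\phi)$ to solutions for $(A_0,\psi)$. The operator $A^{-1}\Pi^*A_0$ is a right inverse of $\Pi$ and maps solutions in the opposite direction.

**Proof.** We have $\Pi j=I$ and $\nabla\phi=\Pi^*\nabla\psi\circ\Pi$. Applying $j^*$ to $Au'=-\Pi^*\nabla\psi(\Pi u)$ gives $A_0(\Pi u)'=-\nabla\psi(\Pi u)$. Conversely, if $A_0x'=-\nabla\psi(x)$ and $u=A^{-1}\Pi^*A_0x$, then $\Pi u=x$ and $Au'=-\Pi^*\nabla\psi(x)$. The same calculations apply to differences in place of derivatives. ∎

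The function $\phi$ inherits from $\psi$ its convexity, the regularity of its gradient, and the existence of a minimizer.

For a constant step $h$, let $u_h$ be the piecewise affine function with $u_h(nh)=u_n$. Let $\bar u_h=u_{n+1}$ on $(nh,(n+1)h]$. Then
$$Au_h'+\partial\phi(\bar u_h)\ni0\quad\text{almost everywhere}. \tag{3.2}$$

**Lemma 3.4.** Let $\phi\in\Gamma_0(H)$, $u_0\in\operatorname{dom}\phi$ and $T>0$. There is a constant $C$ such that, for $0<h\le1$,
$$\|u_h'\|_{L^2(0,T;H)}\le C,\qquad \|\bar u_h-u_h\|_{L^2(0,T;H)}\le Ch.$$

**Proof.** By (3.1), $h^{-1}\|u_{n+1}-u_n\|^2\le\phi(u_n)-\phi(u_{n+1})$. Choose $N$ with $T\le Nh\le T+1$, and put $D^2=\int_0^{Nh}\|u_h'\|^2$. Since $\phi$ has a continuous affine minorant,
$$D^2\le\phi(u_0)-\phi(u_N)\le C_1(1+\|u_N-u_0\|)\le C_1(1+D\sqrt{T+1}).$$
Thus $D$ is bounded. The second estimate follows from $\|\bar u_h-u_h\|\le h\|u_h'\|$. ∎

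## 4. Existence of Solution

The counterexample uses a clock variable $c$ and infinitely many complex coordinates. A convex quadratic form that rotates as the clock advances makes these coordinates unstable. They are released one after another at times accumulating at zero, and a radial term limits their total size. We shall see that no coordinate can carry the resulting growth.

Fix $0<\sigma\le\frac12$ and $b\ge2$. For $\lambda\ge8$ put
$$\omega=\sigma\lambda/2,\qquad \gamma_0=\sigma^2\lambda/4.$$
Identify $\mathbb C$ with $\mathbb R^2$, and write $y\ge0$ if both entries of $y$ are nonnegative. The map $y\mapsto(i\omega-b)y-m(1+i\sigma)(\gamma y+i\lambda\operatorname{Im}y)$ has the matrix
$$G(m,\gamma)=\begin{pmatrix}-b-m\gamma& m\sigma(\lambda+\gamma)-\omega\\ \omega-m\sigma\gamma&-b-m(\lambda+\gamma)\end{pmatrix}.$$
Completing the square gives
$$\langle(1+i\sigma)(\gamma y+i\lambda\operatorname{Im}y),y\rangle=\gamma|y|^2+\lambda(\operatorname{Im}y)^2-\sigma\lambda\operatorname{Re}y\operatorname{Im}y\ge(\gamma-\gamma_0)|y|^2. \tag{4.1}$$

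**Lemma 4.1.** There are $\lambda\ge8$, a vector $\xi\in\mathbb R^2$ with positive entries, and a compact neighbourhood $\mathcal I\subset[\frac34,\frac54]$ of $1$ such that, for $m\in\mathcal I$:

(a) the off-diagonal entries of $G(m,\gamma)$ are at least $\sigma\lambda/8$ when $1\le\gamma\le1+2\gamma_0$;

(b) $\langle G(m,\gamma)y,y\rangle\le-b|y|^2$ when $\gamma\ge\gamma_0$;

(c) $\langle\xi,G(m,1)y\rangle\ge\langle\xi,y\rangle$ when $y\ge0$.

**Proof.** Part (a) follows from $1+2\gamma_0\le\lambda/4$, and (b) follows from (4.1). For (c), write $G(1,1)=\lambda G_0+G_1$, where $G_1$ is independent of $\lambda$ and
$$G_0=\begin{pmatrix}0&\sigma/2\\ \sigma/2&-1\end{pmatrix}.$$
The symmetric matrix $G_0$ has a positive eigenvalue, with an eigenvector $\xi$ whose entries are positive. For large $\lambda$ we have $G(1,1)^T\xi\ge2\xi$. Hence $G(m,1)^T\xi\ge\xi$ for $m$ near $1$. ∎

Fix these choices. Choose smooth functions $\beta,\theta,\chi:\mathbb R\to[0,1]$ such that

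- $\beta=1$ on $(-\infty,-1]$ and $\beta=0$ on $[0,\infty)$;
- $\theta\not\equiv0$ and $\theta$ is supported in $[-1,0]$;
- $\chi=1$ on $(-\infty,3]$ and $\chi=0$ on $[4,\infty)$.

Let $Z=\ell^2(\mathbb C)$. For $s\in\mathbb R$ and $z\in Z$ put $y=e^{i\omega s}z$ and
$$Q(s,z)=\frac12\|y\|^2+\frac\lambda2\|\operatorname{Im}y\|^2+\sum_{n\ge1}\Big(\frac{\gamma_0}2\beta(s+n)|y_n|^2-\frac1n\theta(s+n)\operatorname{Re}y_n\Big). \tag{4.2}$$
The sum is locally finite in $s$. The function $Q$ is smooth, its derivatives of order at most two are bounded on $\mathbb R\times\{\|z\|\le4\}$, and $\nabla_z^2Q\ge I$. We also allow the **scalar variant**, in which $Z=\mathbb C$ and the sum in (4.2) is omitted.

Put $p=2-1/b$. For large $K$ there is a smooth convex function $V$ on $[0,\infty)$ with
$$V=0\ \text{on }[0,1],\qquad V'(r)\le\gamma_0r\ \text{on }[0,2],\qquad V'(r)\ge\gamma_0r\ \text{on }[2,3],$$
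and $V(r)=Kr^p+K_0$ for $r\ge3$, where $K_0$ is a constant. To obtain it, interpolate $V'$ smoothly from $0$ to $\gamma_0r$ on $[1,2]$, and from $\gamma_0r$ to $Kpr^{p-1}$ on $[2,3]$. Define
$$\Psi(s,z)=\chi(\|z\|)Q(s,z)+V(\|z\|).$$

We fix $K$ so large that, for all $s$,
$$\nabla_z^2\Psi\ge I\quad(\|z\|\le4),\qquad\langle(1+i\sigma)\nabla_z\Psi,z\rangle\ge0\quad(\|z\|\ge2). \tag{4.3}$$
This is possible for the following reasons. For $\|z\|\le3$, the first inequality follows from the convexity of $V$. For $2\le\|z\|\le3$, (4.1) bounds the second expression below by $\|z\|^2-|1+i\sigma|\,\|z\|>0$. For $3\le\|z\|\le4$, both inequalities hold once $K$ is large. For $\|z\|\ge4$, only the radial term remains.

On $E=\mathbb R\oplus Z$ define
$$F(c,w)=\begin{cases}c^{2b-1}\big(\Psi(\log c,\,c^{-b}w)-K_0\big),&c>0,\\ K\|w\|^p,&c\le0,\end{cases}$$
and
$$\psi(c,w)=F(c,w)-c+\Lambda c_+^{2b-1}. \tag{4.4}$$

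**Lemma 4.2.** For large $\Lambda$, the function $\psi$ is convex and of class $C^{1,1-1/b}$, and $\nabla\psi(0,0)=(-1,0)$.

**Proof.** Since $bp=2b-1$, we have $F=K\|w\|^p$ outside the set
$$\Omega=\{(c,w):c>0,\ \|w\|\le4c^b\}.$$
Also, $F$ is smooth for $c>0$. On $\Omega$, each derivative of order at most two, taken $k$ times in $c$ and $l$ times in $w$, satisfies
$$\|\partial_c^k\partial_w^lF\|\le Cc^{\,2b-1-k-lb}. \tag{4.5}$$
The estimates of orders zero and one show that $F$ is of class $C^1$ at the origin, with zero gradient there. Continuous differentiability at all other points is clear.

By (4.5) and $b\ge2$, the gradient $\nabla F$ is Lipschitz in $c$ on bounded sets. On $\Omega$ we have $c^{-1}\le(4/\|w\|)^{1/b}$. Hence $\|\partial_w\nabla F\|\le C\|w\|^{-1/b}$ on bounded sets, for $w\ne0$. Integration along a segment shows that $\nabla F$ is $(1-1/b)$-Hölder in $w$ on bounded sets.

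At a point of $\Omega$, (4.3) and (4.5) show that the second derivative of $\psi$ in the direction $(cx,c^bv)$ is at least
$$c^{2b-1}\Big(\|v\|^2-C|x|\,\|v\|-Cx^2+\Lambda(2b-1)(2b-2)x^2\Big).$$
This is nonnegative for large $\Lambda$. Outside $\Omega$, the function $\psi$ is a sum of convex functions. Thus $\psi$ is convex on each of the half-spaces $c>0$ and $c\le0$. Being of class $C^1$, it is convex on $E$. ∎

For $A_0=1\oplus(1+i\sigma)^{-1}$, the flow of $\psi$ is
$$c'=-\partial_c\psi(c,w),\qquad w'=-(1+i\sigma)\nabla_w\psi(c,w). \tag{4.6}$$

**Lemma 4.3.** Let $(c,w)$ solve (4.6) on $[0,t_0]$. Suppose that $c(0)\ge0$, $\|w(0)\|\le2c(0)^b$, and $m:=1/c'\in\mathcal I$ throughout. Use $s=\log c$ as the independent variable for $t>0$, and put $y=e^{i\omega s}c^{-b}w$. Then $\|y\|\le2$ and
$$\frac{dy_n}{ds}=G\big(m,\gamma(s)+\gamma_0\beta(s+n)\big)y_n+\frac mn\,\theta(s+n)(1+i\sigma). \tag{4.7}$$
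Here $\gamma(s)\in[1,1+\gamma_0]$ is continuous, is independent of $n$, and equals $1$ when $\|y(s)\|\le1$. In the scalar variant, the terms containing $\beta$ and $\theta$ are absent.

**Proof.** With $z=c^{-b}w$, we have $\nabla_w\psi=c^{b-1}\nabla_z\Psi$. By (4.3), $\|w\|^2-4c^{2b}$ has negative derivative whenever it is positive. It is initially nonpositive, so $\|y\|\le2$. Equation (4.6) now gives
$$\frac{dz}{ds}=-bz-m(1+i\sigma)\nabla_z\Psi(s,z).$$
Since $\chi(\|z\|)=1$, this is (4.7) with $\gamma=1+V'(\|y\|)/\|y\|$, the quotient being zero at $y=0$. ∎

**Theorem 4.4.** Let $0<\alpha<1$. The following statements are equivalent.

(a) $S$ is compact.

(b) For all $\phi\in\Gamma_0(H)$, $u_0\in\operatorname{dom}\phi$ and $T>0$, every sequence of steps $h\to0$ has a subsequence along which $u_h$ converges uniformly in norm on $[0,T]$ to a solution of (2.1).

(c) For every convex function $\phi$ of class $C^{1,\alpha}$ and every $u_0\in H$, problem (2.1) has a solution on some interval $[0,T]$ with $T>0$.

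**Proof.** *(a) ⇒ (b).* By Lemma 3.4, a subsequence of $u_h$ converges weakly in $H^1(0,T;H)$ to some $u$. Then $u_h(t)\to u(t)$ weakly for every $t$. Compactness of $S$ and dominated convergence give $Su_h\to Su$ in $L^2(0,T;H)$.

Let $e=u_h-u_{h'}$. By (3.2) and monotonicity, $\langle Ae',\bar u_h-\bar u_{h'}\rangle\le0$. Lemma 3.4 therefore yields
$$\tfrac12\|e(t)\|^2=\int_0^t\langle Ae',e\rangle+\int_0^t\langle e',Se\rangle\le C(h+h')+C\|Se\|_{L^2}.$$
Thus the subsequence converges uniformly. Lemma 2.3(a) shows that $u$ solves (2.1).

*(b) ⇒ (c)* is immediate.

*(c) ⇒ (a).* Suppose that $S$ is not compact. Choose $b\ge2$ with $1-1/b\ge\alpha$, and choose $\sigma$ small enough for Lemma 2.6(b). By Lemmas 3.3 and 4.2, it suffices to prove that (4.6), with $Z=\ell^2(\mathbb C)$, has no solution starting at $(0,0)$.

Suppose there is one. Since $c'(0)=1$, Lemma 4.3 applies on a short interval. We obtain a solution of (4.7), with $\|y\|\le2$, on $(-\infty,-k_0]$ for some integer $k_0\ge1$. Below, $n,k$ are positive integers, and $\asymp$ denotes comparability with constants independent of $n,k,s$.

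*Step 1: release of the coordinates.* For $s\le-n-1$, equation (4.7) is homogeneous and Lemma 4.1(b) applies. Hence $|y_n(s)|\le2e^{-b(s-s')}$ for every $s'<s$, and so
$$y_n(s)=0\qquad(s\le-n-1). \tag{4.8}$$
The matrices in (4.7) are uniformly bounded and have positive off-diagonal entries. For some constant $L$, their fundamental matrices therefore satisfy
$$\Phi_n(s,s')\ge e^{-L(s-s')}I\ \ \text{entrywise},\qquad\|\Phi_n(s,s')\|\le e^{L(s-s')}\qquad(s\ge s').$$
The forcing vector $1+i\sigma$ has positive entries. Variation of constants gives
$$y_n(s)\ge0,\qquad |y_n(-n)|\asymp1/n\qquad(n\ge k_0). \tag{4.9}$$
For $-n\le s\le-k_0$, the coordinate $y_n$ satisfies an equation that does not depend on $n$:
$$y_n'=\widehat G(s)y_n,\qquad\widehat G(s):=G(m(s),\gamma(s)). \tag{4.10}$$

*Step 2: the total size stays away from zero.* Put
$$R_k=\Big(\sum_n\langle\xi,y_n(-k)\rangle^2\Big)^{1/2}.$$
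By (4.9), $R_k\asymp\|y(-k)\|$ and $R_k\ge1/(Ck)$. On $[-k-1,-k]$ the forcing has norm at most $C/k$. Gronwall's inequality, applied backwards, gives $\|y\|\le C(R_k+1/k)$ there.

Consequently there are $\varepsilon_0>0$ and $k_1$ such that $k\ge k_1$ and $R_k\le\varepsilon_0$ imply $\|y\|\le1$ on $[-k-1,-k]$. In that case $\gamma=1$ on this interval, and Lemma 4.1(c) gives
$$\langle\xi,y_n(-k)\rangle\ge e\,\langle\xi,y_n(-k-1)\rangle\qquad(n\ge k+1).$$
The remaining coordinates vanish at $-k-1$ by (4.8). Hence $R_{k+1}\le R_k/e$. By induction $R_k$ would decay geometrically, contradicting $R_k\ge1/(Ck)$. Therefore $R_k>\varepsilon_0$ for all $k\ge k_1$, and
$$\inf_{k\ge k_0}\|y(-k)\|>0. \tag{4.11}$$

*Step 3: the contradiction.* Let $q$ solve $q'=-\widehat G(s)^Tq$ on $(-\infty,-k_0]$, with $q(-k_0)=(1,1)$. Its entries are positive. In reversed time, the ratio $x=q_2/q_1$ satisfies
$$\dot x=\widehat G_{12}+(\widehat G_{22}-\widehat G_{11})x-\widehat G_{21}x^2.$$
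By Lemma 4.1(a), the right side is positive for small $x$ and negative for large $x$, uniformly in $s$. Thus $q_1\asymp q_2$.

For $n\ge k_0$, equation (4.10) shows that $\langle q(s),y_n(s)\rangle$ has a constant value $a_n>0$ on $[-n,-k_0]$. Since $y_n\ge0$,
$$a_n\asymp|q(-k)|\,|y_n(-k)|\qquad(n\ge k\ge k_0).$$
Put $B_k=\sum_{n\ge k}a_n^2$. By (4.8), $B_k\asymp|q(-k)|^2\|y(-k)\|^2$. In particular the series converges, so $B_k\to0$.

On the other hand, (4.9) and (4.11) give
$$\frac{a_k^2}{B_k}\asymp\frac{|y_k(-k)|^2}{\|y(-k)\|^2}\le\frac C{k^2}.$$
All $B_k$ are positive and $B_{k+1}=B_k(1-a_k^2/B_k)$. Hence $\lim B_k>0$, a contradiction. ∎

**Remark 4.5.** The restriction $\alpha<1$ is necessary, since Picard's theorem applies when $\nabla\phi$ is Lipschitz on bounded sets. Theorem 4.4 applies in particular to multiplication by $1+i\sigma$ on an infinite-dimensional complex Hilbert space. Thus, for every real $\sigma\ne0$, there is a convex $C^1$ function for which
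$$(1+i\sigma)u'+\nabla\phi(u)=0,\qquad u(0)=0,$$
has no local solution. For this function, no sequence of interpolants $u_h$ with $h\to0$ converges uniformly on any interval $[0,T]$, because its limit would be a solution.

**Theorem 4.6.** If $S=0$, problem (2.1) has at most one solution on $[0,T]$ for every $\phi\in\Gamma_0(H)$. If $S\ne0$ and $0<\alpha<1$, there is a convex function of class $C^{1,\alpha}$ for which (2.1) has two distinct local solutions starting at $0$.

**Proof.** If $S=0$, monotonicity shows that the distance between two solutions is nonincreasing.

Let $S\ne0$. Choose $b\ge2$ with $1-1/b\ge\alpha$, and choose $\sigma$ small enough for Lemma 2.6(a). By Lemma 3.3 it suffices to consider the scalar variant of (4.6). Since $\nabla_w\psi(c,0)=0$, there is a solution starting at the origin with $w\equiv0$.

For small $c_0>0$, take a solution with $c(0)=c_0$ and initial value $y=1$. Since $\nabla\psi$ is continuous at the origin, these solutions exist on a common interval $[0,t_0]$, are uniformly Lipschitz there, and satisfy $1/c'\in\mathcal I$. By Lemmas 4.1 and 4.3, $y\ge0$, and $\langle\xi,y\rangle$ is nondecreasing wherever $|y|\le1$. Also $\langle\xi,y\rangle\ge\min(\xi_1,\xi_2)$ when $y\ge0$ and $|y|\ge1$. This lower bound therefore holds throughout.

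It follows that $|w|\ge\varepsilon c^b$, with $\varepsilon>0$ independent of $c_0$. Letting $c_0\to0$ and using the Arzelà–Ascoli theorem, we obtain a solution starting at the origin with $w(t)\ne0$ for $t>0$. ∎

## 5. Convergence Criteria

We first construct an unbounded sequence of oblique projections onto half-spaces. Each half-space contains the origin and all later points. The sequence turns in one complex coordinate and spreads out in infinitely many real coordinates.

**Lemma 5.1.** Let $0<\sigma\le1$, $E=\mathbb C\oplus\ell^2$ and $A_0=(1+i\sigma)\oplus I$. There are points $p_k\in E$ and numbers $\delta_k>0$, $k\ge0$, such that

(a) $\|p_k\|\to\infty$ and $\sup_k\|p_{k+1}-p_k\|<\infty$;

(b) $\sup_j|\langle A_0p_k,p_j\rangle|<\infty$ for each $k$;

(c) $\langle A_0(p_k-p_{k+1}),x-p_{k+1}\rangle\le-\delta_k$ for all $x\in X_k:=\{0\}\cup\{p_j:j\ge k+2\}$.

**Proof.** Choose an integer $N\ge2$ so large that $\vartheta=2/N$ satisfies
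$$\nu:=\sigma\sin\vartheta-(1-\cos\vartheta)-6\vartheta^2>0.$$
With $(e_k)$ the standard basis of $\ell^2$, put
$$f_k=(12\vartheta^2/N)^{1/2}(e_{k+1}+\dots+e_{k+N}),\qquad U_k=\big(e^{ik\vartheta},\,f_0+\dots+f_{k-1}\big),$$
and $\Delta_k=U_{k+1}-U_k$. Then $\langle f_k,f_{k+h}\rangle=12\vartheta^2(1-|h|/N)_+$. The sum of these numbers over $h\in\mathbb Z$ is $\kappa:=12N\vartheta^2$. Consequently
$$\|U_k\|^2=\kappa k+O(1),\qquad\sup_{j\ge k}|\langle A_0U_k,U_j-U_k\rangle|=O(1). \tag{5.1}$$
For $k\ge N$, direct calculation gives
$$\langle A_0\Delta_k,U_{k+1}\rangle=1-\cos\vartheta-\sigma\sin\vartheta+6\vartheta^2+\frac\kappa2=\frac\kappa2-\nu. \tag{5.2}$$

Let $h\ge1$. The $\ell^2$ component contributes at least $3\vartheta^2\min(h,N)$ to $\langle A_0\Delta_k,U_{k+1+h}-U_{k+1}\rangle$. The complex component contributes at least $-2\vartheta\min(h\vartheta,2)=-2\vartheta^2\min(h,N)$. Thus
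$$\langle A_0\Delta_k,U_j-U_{k+1}\rangle\ge\vartheta^2\qquad(j\ge k+2). \tag{5.3}$$

Choose $0<\zeta<\frac12$ with $(\frac12-\zeta)\kappa<\nu$. Put $r_k=k^{-\zeta}$ and $p_k=r_kU_k$ for $k\ge1$. Properties (a) and (b) follow from (5.1) and the boundedness of $\Delta_k$.

To prove (c), write
$$p_{k+1}-p_k=r_k(\Delta_k-b_kU_{k+1}),\qquad b_k=1-r_{k+1}/r_k=\zeta/k+O(k^{-2}).$$
Every $x\in X_k$ has the form $tr_{k+1}U_j$ with $0\le t\le1$ and $j\ge k+2$. Therefore
$$\langle A_0(p_{k+1}-p_k),x-p_{k+1}\rangle=r_kr_{k+1}\big(tD_1+(1-t)D_0\big),$$
where, by (5.1)–(5.3) and uniformly in $j$,
$$D_1=\langle A_0(\Delta_k-b_kU_{k+1}),U_j-U_{k+1}\rangle\ge\vartheta^2-O(1/k),$$
$$D_0=-\langle A_0(\Delta_k-b_kU_{k+1}),U_{k+1}\rangle=\nu-(\tfrac12-\zeta)\kappa+O(1/k).$$
Both are bounded below by a positive constant for large $k$. Discarding finitely many terms and reindexing proves (c). ∎

**Theorem 5.2.** Let $\rho_n>0$ and $\sum\rho_n=\infty$.

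(a) If $S=0$ and $\phi\in\Gamma_0(H)$ has a minimizer, then every sequence generated by Iterative Algorithm 3.1 converges weakly to a minimizer. So does every solution of (2.1) on $[0,\infty)$.

(b) If $S\ne0$, there are a convex function $\phi:H\to\mathbb R$ with globally Lipschitz gradient and a minimizer, and a point $u_0$, such that Iterative Algorithm 3.1 satisfies $\|u_n\|\to\infty$. There is also such a pair $(\phi,u_0)$ for which the unique solution of (2.1) satisfies $\|u(t)\|\to\infty$.

**Proof.** Part (a) follows from Remark 2.4 and Lemma 2.3(b).

For (b), Lemmas 2.6(a) and 3.3 allow us to work in the model of Lemma 5.1. We treat the two assertions together. A *trajectory* means either the solution of (2.1), or the solution of (3.1) indexed by the times $\rho_0+\dots+\rho_{n-1}$. One of these meanings is fixed throughout, and trajectories start at $p_0$ unless stated otherwise.

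*Step 1: tolerances.* Choose $0<\varepsilon_n\le1$ with the following two properties. First, if $q\in\operatorname{span}(p_0,\dots,p_n)$ and $\|q-p_n\|\le\varepsilon_n$, then
$$\langle A_0(q-p_{n+1}),x-p_{n+1}\rangle\le-\delta_n/2\qquad(x\in X_n). \tag{5.4}$$
This is possible by Lemma 5.1(b),(c), since the span is finite-dimensional. Second,
$$\|A_0\|(\|p_k-p_{k+1}\|+1)\varepsilon_n\le\delta_k/4\qquad(k<n). \tag{5.5}$$

We shall choose points $q_k$ and numbers $\lambda_k>0$, and put
$$d_k=q_k-p_{k+1},\qquad\ell_k(x)=\langle A_0d_k,x-p_{k+1}\rangle,\qquad\psi_n=\frac12\sum_{k<n}\lambda_k(\ell_k)_+^2.$$
The induction hypothesis is that the trajectory $u^n$ of $\psi_n$ converges to $q_n$, and that
$$q_n\in\operatorname{span}(p_0,\dots,p_n),\qquad\|q_n-p_n\|\le\varepsilon_n,\qquad\ell_{n-1}(q_n)\le0. \tag{5.6}$$
We begin with $\psi_0=0$ and $q_0=p_0$. Terms with index $-1$ are omitted.

*Step 2: the induction.* Suppose the construction has reached $q_n$. By (5.4)–(5.6),
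$$\ell_k\le-\delta_k/4\ \text{ on }[q_n,p_{n+1}]\qquad(k\le n-2), \tag{5.7}$$
and
$$\langle A_0d_{n-1},d_n\rangle=\ell_{n-1}(q_n)-\ell_{n-1}(p_{n+1})\ge\delta_{n-1}/4>0. \tag{5.8}$$
Also $d_n\ne0$, by (5.4).

Let $\varepsilon>0$ be small. Constants $C$ in this step depend only on data already chosen, and not on $\varepsilon$, $T_n$ or $\lambda_n$. Choose a time $T_n\ge n$, later than $T_{n-1}$, with $\|u^n(T_n)-q_n\|<\varepsilon$.

On bounded sets of times, the trajectory $u^{n+1}$ depends continuously on $\lambda_n\ge0$. For the flow this follows from Gronwall's inequality. For the algorithm, each step solves a strongly monotone equation that depends continuously on $\lambda_n$ and on the preceding iterate. We can thus choose $\lambda_n>0$ so small that
$$\lambda_n\|A_0d_n\|^2\le2^{-n},\qquad\sup_{t\le T_n}\|u^{n+1}(t)-u^n(t)\|\le2^{-n}, \tag{5.9}$$
and $z:=u^{n+1}(T_n)$ satisfies $\|z-q_n\|<\varepsilon$.

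Starting from $z$ at time $T_n$, consider the trajectory $v$ of the two-term function
$$\tfrac12\lambda_{n-1}(\ell_{n-1})_+^2+\tfrac12\lambda_n(\ell_n)_+^2.$$
Since $A_0^{-1}\nabla\ell_k=d_k$, it has the form
$$v(t)=z-x(t)d_{n-1}-y(t)d_n.$$
Here $x$ and $y$ start at zero and increase at the rates $\lambda_{n-1}\ell_{n-1}(v)_+$ and $\lambda_n\ell_n(v)_+$. For the algorithm, these rates are evaluated at the end of each step.

The coefficient $x$ can increase only when
$$0<\ell_{n-1}(v)=\ell_{n-1}(z)-x\|d_{n-1}\|^2-y\langle A_0d_{n-1},d_n\rangle.$$
By (5.6) and (5.8), it follows that $x\le C\varepsilon$ at all times. Since $\ell_n(q_n)=\|d_n\|^2$, we then have
$$\big|\ell_n(v)-(1-y)\|d_n\|^2\big|\le C\varepsilon. \tag{5.10}$$
The coefficient $y$ can increase only when $\ell_n(v)>0$, so $y\le1+C\varepsilon$.

Both coefficients are monotone and bounded, so $v$ converges to a point $q_{n+1}$. Since the total time is infinite and $y$ is bounded, $\ell_n(q_{n+1})\le0$. By (5.10), $\lim y\ge1-C\varepsilon$. We conclude that
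$$\operatorname{dist}\big(v(t),[q_n,p_{n+1}]\big)\le C\varepsilon,\qquad\|q_{n+1}-p_{n+1}\|\le C\varepsilon. \tag{5.11}$$

For small $\varepsilon$, (5.7) shows that the omitted terms of $\psi_{n+1}$ vanish near $v(t)$. By uniqueness, $v=u^{n+1}$ after time $T_n$. We also require $C\varepsilon\le\varepsilon_{n+1}$ in (5.11). The trajectory $u^{n+1}$ lies in $p_0+\operatorname{span}(d_0,\dots,d_n)$, so (5.6) holds with $n+1$ in place of $n$.

*Step 3: passage to the limit.* By (5.4), $\ell_k(0)<0$, and hence $\ell_k(x)_+\le\|A_0d_k\|\,\|x\|$. By (5.9),
$$\psi=\frac12\sum_{k\ge0}\lambda_k(\ell_k)_+^2$$
is a convex function with $2$-Lipschitz gradient, and $\psi(0)=0=\min\psi$. Moreover, $\nabla\psi_n\to\nabla\psi$ uniformly on bounded sets.

Again by (5.9), the trajectories $u^n$ converge uniformly on bounded sets of times. Their limit $u$ is the trajectory of $\psi$. For $T_n\le t\le T_{n+1}$, (5.9) and (5.11) give
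$$\operatorname{dist}\big(u(t),[q_n,p_{n+1}]\big)\le2.$$
By Lemma 5.1(a), $\|u(t)\|\to\infty$. Lemma 3.3 transfers the example to $H$. ∎

Finally, consider the system of [19] with $g=I$, $N_1=N_2=N_3=0$ and $M=\partial_\eta\phi$:
$$0\in u-v+\rho_1M(u),\qquad0\in v-w+\rho_2M(v),\qquad0\in w-u+\rho_3M(w). \tag{5.12}$$
Every minimizer $x$ of $\phi$ gives the solution $(x,x,x)$.

**Corollary 5.3.** Fix $\rho_1,\rho_2,\rho_3>0$. Iterative Algorithm 3.2 converges weakly to a solution of (5.12), for every $\phi\in\Gamma_0(H)$ having a minimizer and every starting point, if and only if $A=A^*$.

**Proof.** Apply Theorem 5.2 to the periodic steps $\rho_3,\rho_2,\rho_1,\rho_3,\dots$. ∎

**Remark 5.4.** For $A=I+S$ we may take $\delta=1$ and $\tau=\sqrt{1+\|S\|^2}$. Thus no bound $\tau/\delta\le1+\varepsilon$ with $\varepsilon>0$ can replace symmetry in Theorem 5.2 or Corollary 5.3, even when $S$ has rank two. There is no conflict with [19, Theorem 4.1], which assumes that the mappings $N_i$ are strongly monotone.
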